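# One Missing Transmission Rate Can Give the Optimal Delay-Power Tradeoff Curve Superpolynomially Many Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal delay-power tradeoff of a transmitter with a buffer of size $Q$ and Bernoulli arrivals in batches of $A$ packets. When the power is convex and all rates are available, Chen, Chen, Lee and Shroff trace the tradeoff curve in at most $AQ$ steps. We show that no polynomial bound survives a gap in the set of rates. Our examples have arrival probability $1/2$, a growing batch size, and a specially constructed power function that is strictly increasing and strictly convex. We first prove that with isolated missing rates the curve can have $2^{\Omega(Q)}$ vertices, which is tight up to the constant in the exponent at this arrival probability. We then show that with a single missing rate, the optimal decision in one state can simulate any program of additions, subtractions and maxima applied to the Lagrange multiplier. Hence one missing rate can produce $2^{Q^{c}}$ vertices for an absolute constant $c>0$. It also makes it NP-hard to decide whether a given decision is used anywhere on the curve below a given power budget. The vertices counted in our lower bounds are all attained by threshold-based policies.

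**Index Terms.** Cross-layer design, Markov Decision Process, Queueing, Delay-power tradeoff, Threshold policy, Parametric linear programming, Lower bounds.

## I. Introduction

An adaptive transmitter saves power by sending slowly and reduces delay by sending quickly. When the power budget varies, it is useful to compute the entire delay-power tradeoff curve in advance, together with its policies. The cost of doing so depends on the number of vertices of the curve.

Power is usually a convex function of the rate, but a transmitter need not offer every rate. Two common situations are the following.

1. Square QAM constellations carry only even numbers of bits per symbol.
2. A modem with BPSK, QPSK and 16-QAM carries 1, 2 or 4 bits per symbol, so exactly one rate is missing.

For a transmitter without such gaps, Chen, Chen, Lee and Shroff [1] formulate the tradeoff as a Constrained Markov Decision Process (CMDP). They show that the curve is piecewise linear and that its vertices are attained by threshold-based policies. Their algorithm passes from vertex to vertex by moving one threshold in a fixed direction, and so takes at most $AQ$ iterations. The approach was extended to general independent arrivals in [2], and to Markovian arrivals and fading in [3]. Related vertex-walking methods for multi-objective Markov Decision Processes (MDPs) appear in [4], [5]. The monotone movement of optimal policies with the multiplier is studied as full indexability in [6].

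Exponential behaviour is known for less structured problems, including parametric linear programs [7], policy improvement [8], and the straight line complexity of MDPs [9]. General MDPs can simulate programs with sums and maxima [10], and deciding whether an arc is ever used by the successive shortest path algorithm is NP-hard [11]. These constructions choose the constraints or the transition graph freely. In the model of [1], the transitions and the delay cost are fixed by the queue, and one power function is shared by all states. To our knowledge, no superpolynomial lower bound on the number of vertices was known in this model, even for arbitrary power functions.

In this paper, we prove such bounds while keeping the power function strictly convex. For arrival probability $1/2$ and suitably constructed power functions, we obtain the following.

1. With isolated missing rates, the largest possible number of vertices is $2^{\Theta(Q)}$ (Theorem 1).
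2. With one missing rate, the queue simulates arbitrary programs of sums, differences and maxima (Theorem 2). This gives $2^{Q^c}$ vertices and an NP-hard decision problem (Corollaries 2 and 3).

The lower bounds also hold if the missing rates are kept and their power is raised by any fixed amount, however small. Thus the polynomial bound of [1] can be destroyed by changing one value of the power function.

Several ingredients are borrowed. Iterating a folding map is a standard way to create many linear pieces [12], and a folding recursion built from minima and sums appears in [9]. Carrying every value together with its negative is the dual-rail method [13]. Our routing uses de Bruijn graphs and a comma-free code [14]. The new part is the realization of these devices inside a single queue, where a missing rate supplies the only negation.

Section II describes the model. Section III builds circuits inside the Lagrangian relaxation, and Section IV derives the lower bounds for the CMDP. Section V concludes, and the longer proofs are in the appendices.

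## II. System Model

We use the model of [1] with arrival probability $\alpha=1/2$ and maximum rate $S=A$. A timeslot starts with $q\in\{0,\dots,Q\}$ packets in the buffer. The transmitter sends $s$ of them at power $P_s$, where $P_0=0$. Then $A$ packets arrive with probability $1/2$, independently of the past.

Our only change is a set $\mathcal M\subseteq\{1,\dots,A-1\}$ of *missing rates*. Put $N=Q-A$. A pair $(q,s)$ is feasible if $s\in\{0,\dots,A\}\setminus\mathcal M$ and $0\le q-s\le N$. Every state is required to have a feasible rate.

A system is *convex* if $P_0,\dots,P_A$ is strictly increasing and strictly convex. A deterministic policy is *threshold-based* if its rate is nondecreasing in $q$.

### A. Reduction to State-Action Frequencies

As in the Linear Programming formulation of [1], let $x_{q,s}$ be the steady-state frequency of the feasible pair $(q,s)$. Put $r(y)=\sum_{q-s=y}x_{q,s}$, which is zero outside $\{0,\dots,N\}$. The frequency vectors form the polytope

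$$x\ge0,\qquad \sum_{q,s}x_{q,s}=1,\qquad \sum_s x_{q,s}=\tfrac12r(q)+\tfrac12r(q-A)\quad(0\le q\le Q).\tag{1}$$

The average power is $\sum P_sx_{q,s}$ and the average delay is $\frac2A\sum qx_{q,s}$. These pairs form a polygon, whose non-dominated points form the optimal tradeoff curve $\mathcal L$. We say that $x$ *visits* $q$ if $\sum_sx_{q,s}>0$.

### B. The Lagrangian Relaxation

For $\mu>0$, call $x$ *$\mu$-optimal* if it minimizes $\sum(P_s+\mu q)x_{q,s}$. Every such $x$ gives a point of $\mathcal L$. Since the feasible region is a polygon, every point of $\mathcal L$ arises in this way.

**Lemma 1.** Let $g$ be a function on $\{0,\dots,N\}$, and define

$$v(q)=\min_{s:\,(q,s)\text{ feasible}}\{P_s+g(q-s)\}.\tag{2}$$

Suppose that, for $1\le y\le N$,

$$g(y)-g(y-1)=\mu+\tfrac12[v(y)-v(y-1)]+\tfrac12[v(y+A)-v(y+A-1)].\tag{3}$$

Then $x$ is $\mu$-optimal if and only if it uses only rates attaining the minimum in (2). Moreover, every $\mu$-optimal $x$ visits state $A$.

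*Proof.* Put $h(q)=\mu q+v(q)$. By (3), the quantity $\frac12h(y)+\frac12h(y+A)-g(y)$ is a constant $\rho$. Using (1), we obtain

$$\sum x_{q,s}(P_s+\mu q)=\rho+\sum x_{q,s}\,[P_s+g(q-s)-v(q)].$$

Each bracket is nonnegative. The last sum vanishes for a stationary distribution of any policy that uses only minimizers. This proves the first claim.

If $r(0)=0$, then $x'_{q,s}=x_{q+1,s}$ satisfies (1), with the same power and smaller delay. An optimal $x$ therefore has $r(0)>0$, and it visits $A$ by (1). ∎

## III. Circuits in the Lagrangian Relaxation Problem

When $P$ and $g$ are convex and no rate is missing, (2) merges their increments in sorted order. An increment $z$ of $g$ and a neighbouring increment $\Delta$ of $P$ produce $\min\{z,\Delta\}$ and $\max\{z,\Delta\}$. Both are nondecreasing in $z$.

Now suppose that the rate between two consecutive increments $\Delta,\Delta'$ is missing, so that they can only be taken together. A nearby $z$ then produces the three increments

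$$z,\qquad \Delta+\Delta'-z,\qquad z.$$

The middle one negates $z$. Equation (3) connects these operations into a circuit, as we now make precise.

### A. Circuits and Their Realization

Call $1,\dots,Q$ *positions*. A circuit consists of a set $W\subseteq\{1,\dots,N\}$ of *gates*. Each gate $y$ has a position $p=p(y)$, called its *port*, and one of the following types.

| Type | Block of positions | Output for signal $\xi$ |
|---|---|---|
| copy | $\{p\}$ | $\xi$ |
| min, with constant $c_y$ | $\{p,p+1\}$ | $\min\{\xi,c_y\}$ |
| max, with constant $c_y$ | $\{p-1,p\}$ | $\max\{\xi,c_y\}$ |
| negation | $\{p-1,p,p+1\}$ | $-\xi$ |

The *inputs* of gate $y$ are the positions $y$ and $y+A$. An input is *grounded* if it is not a port. The *reserved* positions are $1$, $Q$, the grounded inputs, and the non-port positions of blocks.

Put $p(0)=0$ and $p(N+1)=Q+1$, and call $s(y)=p(y)-y$ the *shift* of $y$. A circuit must satisfy three conditions.

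- **(C1)** The blocks are disjoint subsets of $\{2,\dots,Q-1\}$ and contain no grounded input.
- **(C2)** For consecutive $y<y'$ in $W\cup\{0,N+1\}$, the difference $s(y')-s(y)$ is at least the number of reserved positions between $p(y)$ and $p(y')$.
- **(C3)** The blocks of all non-copy gates lie within $A$ consecutive positions.

*Signals* for the circuit are continuous functions $\xi_y(t)$ on $[0,1]$ such that

$$\xi_y=t+\tfrac12(o_y+o_{y+A})\qquad(y\in W).\tag{4}$$

Here $o_p$ is the output of the gate with port $p$, and $o_p=0$ at a grounded input. In particular, a gate with one grounded input and the value $o$ at its other input satisfies

$$\xi-2t=\tfrac12(o-2t).\tag{5}$$

A gate is *visible* if its port is $A$ or, recursively, if its port is an input of a visible copy gate.

**Lemma 2.** Consider a circuit with signals and with $k$ negation gates. For every sufficiently small $\epsilon>0$, there is a convex system with the same $A$ and $Q$, and with $k$ pairwise non-adjacent missing rates, such that the following hold for all $t\in(0,1]$.

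1. Some deterministic threshold-based policy is $\epsilon t$-optimal.
2. If $y$ is a visible min gate, then every $\epsilon t$-optimal $x$ visits state $p(y)$. In that state it uses only rate $s(y)$ if $\xi_y(t)<c_y$, and only rate $s(y)+1$ if $\xi_y(t)>c_y$.

For any $\eta>0$ fixed before $\epsilon$, the same holds if each missing rate $s$ is instead available at power $P_s+\eta$.

*Proof.* See Appendix A. ∎

**Corollary 1.** Suppose that, for a visible min gate $y$, the function $\xi_y-c_y$ has strictly alternating signs at $0<t_1<\dots<t_K\le1$. Then the curve of the system in Lemma 2 has at least $K$ vertices attained by threshold-based policies.

*Proof.* Only finitely many multipliers have more than one optimal point. After a small change of the $t_i$, each $\epsilon t_i$ therefore has a unique optimal point $Z_i$. This point is a vertex of $\mathcal L$ and is attained by a threshold-based policy.

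If $Z_i=Z_j$ with $i<j$, then $Z_i$ is also optimal at the intermediate multiplier $\epsilon t_{i+1}$. A frequency vector attaining $Z_i$ is then optimal at both $\epsilon t_i$ and $\epsilon t_{i+1}$, contrary to Lemma 2. ∎

### B. A Layout for the Circuits

Condition (C2) forces both ports and shifts to be ordered, so gates cannot be connected freely. We use one layout for all our results.

Let $J\subseteq\{0,\dots,m-1\}$ be a set of *cells* containing $0$. Let $\phi_D$ and $\phi_E$ be partial maps from $J\setminus\{0\}$ to $\{0,\dots,2m-1\}$. On its domain, each must satisfy

$$\phi(j)\bmod m\in J,\qquad \phi(j')-\phi(j)\ge2(j'-j)\quad(j<j').\tag{6}$$

Put $U=100m$ and $A=76U$. Create the following gates, with indices and ports as in Table I:

- $V_j$ for every $j\in J$;
- $D^1_j,D^2_j$ for $j$ in the domain of $\phi_D$;
- $E^1_j,E^2_j,E^3_j$ for $j$ in the domain of $\phi_E$;
- $I_i$ for every value $i$ of either map;
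- $F^1_j,F^2_j,F^3_j$ whenever $I_{m+j}$ exists.

**Table I. The gates, in increasing order of index**

| Gate | Index $y$ | Port $p(y)$ | Shift $s(y)$ |
|---|---|---|---|
| $E^1_j$ | $14j$ | $13U+14j$ | $13U$ |
| $E^2_j$ | $13U+14j$ | $27U+14j$ | $14U$ |
| $E^3_j$ | $27U+14j$ | $42U+10\phi_E(j)$ | $15U+10\phi_E(j)-14j$ |
| $I_i,\ i<m$ | $42U+10i$ | $58U+12i$ | $16U+2i$ |
| $I_i,\ i\ge m$ | $42U+10i$ | $59U+10(i-m)$ | $17U-10m$ |
| $V_j$ | $58U+12j$ | $76U+14j$ | $18U+2j$ |
| $F^1_j$ | $59U+10j$ | $78U+10j$ | $19U$ |
| $D^1_j$ | $76U+14j$ | $96U+16j$ | $20U+2j$ |
| $F^2_j$ | $78U+10j$ | $99U+10j$ | $21U$ |
| $D^2_j$ | $96U+16j$ | $118U+10\phi_D(j)$ | $22U+10\phi_D(j)-16j$ |
| $F^3_j$ | $99U+10j$ | $134U+12j$ | $35U+2j$ |
| $G_k$ | $137U+10j^*+38U(k-1)$ | $y+38U$ | $38U$ |

The last row is an optional *amplifier*. It is allowed when $j^*=\max J$ is not a value of either map modulo $m$. We then add the gates $F^3_{j^*}$ and $G_1,\dots,G_T$, and let $N$ be the index of $G_T$. Without the amplifier, any $N\ge100U$ is allowed.

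Gates in the rows $V$, $D^1$ and $D^2$ may have any type. All others are copy gates.

**Lemma 3.** These gates form a circuit, and the port of $V_0$ is $A$. Write $X\to Y$ when the port of $X$ is an input of $Y$. The connections among the existing gates are exactly

$$V_j\to D^1_j\to D^2_j\to I_{\phi_D(j)},\qquad V_j\to E^1_j\to E^2_j\to E^3_j\to I_{\phi_E(j)},$$

$$I_j\to V_j,\qquad I_{m+j}\to F^1_j\to F^2_j\to F^3_j\to V_j,$$

$$G_k\leftrightarrow G_{k+1},\qquad G_1\to F^3_{j^*}.$$

*Proof.* See Appendix B. ∎

On the amplifier, (4) reads $\xi(G_k)=t+\frac12[\xi(G_{k-1})+\xi(G_{k+1})]$, with zero boundary values. Its solution is $\xi(G_k)=k(T+1-k)t$. Hence $G_1$ outputs $Tt$.

## IV. Lower Bounds for the CMDP

Let $\tau(t)=|2t-1|$, and let $\tau^k$ be its $k$-fold iterate. At the points $i/2^k$, $0\le i\le2^k$, the function $\tau^k$ alternates between $0$ and $1$. We first compute $\tau^k$ with one negation per iteration. We then show that one negation in total is enough.

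### A. Isolated Missing Rates

**Theorem 1.** Let $\alpha=1/2$.

1. Let $n=2\cdot3^{r-1}$ with $r\ge1$, and let $Q\ge26400n$. There is a convex system with $A=11400n$ and $n-1$ pairwise non-adjacent missing rates whose curve has at least $2^{n-2}$ vertices attained by threshold-based policies.
2. For any power function and any set of missing rates, the curve has at most $(Q+1)^34^Q$ vertices.

Consequently, the largest number of vertices for buffer size $Q$ is $2^{\Theta(Q)}$.

*Proof.* **Part I. The lower bound.**

Put $m=3^r$ and $j_k=(2^k-1)\bmod m$ for $1\le k\le n$. Since $2$ is a primitive root modulo $3^r$, these cells are distinct and $j_n=0$. Let $J$ be their set, and take $\phi_D(j)=\phi_E(j)=2j+1$ on $J\setminus\{0\}$. We use no amplifier, so the layout needs $Q\ge176U=26400n$.

For $k<n$, both branches leaving $V_{j_k}$ meet at $I_{2j_k+1}$ and continue to $V_{j_{k+1}}$. Make every $V$ gate a copy gate and every $D^1$ gate a negation. Make $D^2_{j_k}$ a min gate with constant $-b_k/4$, where $b_k$ is chosen below.

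The connections are acyclic, so (4) determines the signals. Write $\xi(V_{j_k})=2t+u_k$. Both inputs of $V_{j_1}$ are grounded, so $u_1=-t$. By (5),

$$\xi(E^3_{j_k})=2t+\frac{u_k}8,\qquad \xi(D^1_{j_k})=2t+\frac{u_k}2,\qquad \xi(D^2_{j_k})=-\frac{u_k}4.$$

The output of $D^2_{j_k}$ is $-\frac14\max\{u_k,b_k\}$. Therefore

$$\xi(I_{2j_k+1})=2t+\frac{u_k}{16}-\frac{\max\{u_k,b_k\}}8=2t-\frac{|u_k-b_k|+b_k}{16}.$$

One or four further applications of (5) give

$$u_{k+1}=-\theta_k\,(|u_k-b_k|+b_k),\qquad \theta_k\in\{1/32,\,1/256\}.$$

Suppose that $u_k=a_k+w_k\tau^{k-1}(t)$ for constants $a_k$ and $w_k\ne0$, as is true for $k=1$. Choose $b_k=a_k+w_k/2$. Then $|u_k-b_k|=\frac12|w_k|\tau^k(t)$, so $u_{k+1}$ has the same form.

The gate $D^2_{j_{n-1}}$ leads to $V_0$ through copy gates, so it is visible. Its signal minus its constant is a nonzero multiple of $\tau^{n-2}(t)-\frac12$. Corollary 1 gives $2^{n-2}$ vertices.

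**Part II. The upper bound.**

Each vertex of $\mathcal L$ is the image of an extreme point $x$ of (1). Suppose that $x$ visits $k$ states. The columns of (1) in its support are linearly independent. They involve only the normalization and the balance equations of these $k$ states, one of which is redundant. Hence $x$ uses exactly one rate in each visited state. By independence it is the unique stationary distribution of the resulting chain, and since it has full support, the chain is irreducible.

The Markov chain tree theorem [15] states that the stationary probability of $q$ is proportional to the total weight of the spanning trees directed towards $q$. The weight of a tree is the product of its transition probabilities. Here each state has two outgoing arcs of probability $1/2$. All trees therefore have equal weight, and each root has at most $2^Q$ trees.

The mean queue length is thus a ratio of integers with numerator at most $Q(Q+1)2^Q$ and denominator at most $(Q+1)2^Q$. There are at most $(Q+1)^34^Q$ such ratios. Distinct vertices of $\mathcal L$ have distinct delays, which proves the bound. ∎

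For example, $n=54$ gives more than $4\times10^{15}$ vertices in a system with $AQ<10^{12}$.

### B. One Missing Rate

The term $t$ in (4) is the delay cost. It enters at every gate and would overwhelm the small signals of a long computation. In Theorem 1, each stage cancels it with its own negation. We now amplify $t$, negate it once, and distribute the result to all stages.

A *network* is an acyclic directed multigraph. One node, the root, has no incoming edge, and every other node has one or two. Each node has a gate type. One min node other than the root has no outgoing edge and is called the output node. Out-degrees are otherwise unrestricted.

**Lemma 4.** For every network with $n$ nodes there are $\gamma,\gamma_0\in\{1/2,1/4,1/8,\dots\}$, depending only on its graph and with $1/\gamma,1/\gamma_0\le n^{O(1)}$, for which the following holds. For every integer $T\ge1$, there is a circuit with $Q\le Tn^{O(1)}$ in which each node is a gate of its own type, all other gates are copy gates, and the output node is visible. The circuit has signals whose values at the nodes are

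$$\xi=\begin{cases}2t+\gamma_0(T-2)t&\text{at the root},\\ 2t+\gamma(o-2t)&\text{at a node receiving one output } o,\\ (3-4\gamma)t+\gamma(o+o')&\text{at a node receiving two outputs } o,o'.\end{cases}\tag{7}$$

*Proof.* See Appendix C. ∎

A *program* of length $n$ is a sequence of functions $f_0(t)=t$ and

$$f_k=\max\{\pm f_i\pm f_j,\ c_k\},\qquad i,j<k,\quad 1\le k\le n,$$

where each $c_k$ is rational or $-\infty$. Rational constants, sums and differences take $O(1)$ steps. So do maxima, minima and $\tau$, since $\max\{f,f'\}=f'+\max\{f-f',0\}$.

**Theorem 2.** Given a program of length $n\ge2$, one can construct in polynomial time a convex system with $\alpha=1/2$, exactly one missing rate and $Q\le n^{O(1)}$, together with a state $q^*$, a rate $s^*$ and a number $\epsilon>0$, having the following property. For every $t\in(0,1]$, every $\epsilon t$-optimal $x$ visits $q^*$. In that state it uses only rate $s^*$ if $f_n(t)>0$, and only rate $s^*+1$ if $f_n(t)<0$.

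*Proof.* We describe a network and apply Lemma 4. Its graph does not depend on $\gamma$ or $\gamma_0$, so $T$ and the gate constants may be chosen in terms of them.

**Part I. The negative signal.**

Put

$$\sigma=\frac{(3-4\gamma)(1+\gamma)}{\gamma},\qquad T=2+\frac{\sigma-2}{\gamma\gamma_0}.$$

Since $(\sigma-2)/\gamma=3\gamma^{-2}-3\gamma^{-1}-4$, the number $T$ is a positive integer. Let the root be a copy node with two children, a copy node and a negation node. By (7), their outputs are $\sigma t$ and $-\sigma t$. No other negation is used.

**Part II. Exact addition.**

To add outputs $o$ and $o'$, feed them to a copy node. Feed that node and the negation node to a second node. By (7), the signal of the second node is

$$(3-4\gamma)t+\gamma\big[(3-4\gamma)t+\gamma(o+o')-\sigma t\big]=\gamma^2(o+o').$$

Call this pair of nodes an *adder*. Its second node may be of copy, min or max type. Adding $\sigma t$ and $-\sigma t$ gives a node with output $0$.

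**Part III. Running the program.**

Put $K_k=\sigma\gamma^{2k}$. After step $k$, we maintain nodes with outputs $K_kf_i$ and $-K_kf_i$ for all $i\le k$. Part I provides them for $k=0$.

Let $f_k=\max\{f,c_k\}$, where $f=\pm f_i\pm f_j$. One adder outputs $\max\{K_kf,K_kc_k\}=K_kf_k$. Another, fed with the opposite signs, outputs $\min\{-K_kf,-K_kc_k\}=-K_kf_k$. Both are of copy type if $c_k=-\infty$. Each earlier value is brought to the scale $K_k$ by adding $0$ to it.

Finally, add $-K_nf_n$ and $0$. The second node of this adder is the output node, of min type with constant $0$. Its signal is $-K_{n+1}f_n$.

The network has $O(n^2)$ nodes, so $T$ and $Q$ are polynomial in $n$. Lemma 2 gives the system, with $q^*$ and $s^*$ the port and shift of the output node. The circuit is explicit, and its signals are bounded by $2^{\mathrm{poly}}$ in the input size. The last paragraph of Appendix A therefore gives polynomial running time. ∎

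**Corollary 2.** There is an absolute constant $c>0$ such that, for infinitely many $Q$, some convex system with $\alpha=1/2$ and exactly one missing rate has at least $2^{Q^c}$ vertices attained by threshold-based policies.

*Proof.* The function $\tau^n(t)-\frac12$ has a program of length $O(n)$. Applying Corollary 1 to the circuit of Theorem 2 gives $2^n$ vertices with $Q\le n^{O(1)}$. ∎

In these systems, the rate used in one state alternates between two values at $2^n$ successive multipliers. The next result shows that the difficulty goes beyond the length of the list of vertices.

**Corollary 3.** The following problem is NP-hard, even with $Q$ written in unary. Given a convex system with $\alpha=1/2$ and one missing rate, a budget $P_{\rm th}$ and a pair $(q,s)$, decide whether some point of $\mathcal L$ with power at most $P_{\rm th}$ is attained by an $x$ with $x_{q,s}>0$.

*Proof.* Take a 3-SAT formula in $n$ variables. Give the $i$th variable the value $\tau^{i-1}(t)-\frac12$, and give its negation the opposite value. The function

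$$f(t)=\min_{\text{clauses}}\ \max_{\text{literals in the clause}}(\text{value of the literal})-2^{-n-2}$$

has a program of polynomial length.

Suppose that the formula is unsatisfiable. For any $t$, declare the variables with positive value to be true. Some clause is false, so $f(t)<0$.

Suppose that it is satisfiable. Start from $\tau^n(t)=\frac12$, and choose the inverse branches $w\mapsto(1\pm w)/2$ according to a satisfying assignment. This gives $t\in(0,1)$ at which every variable has the required sign and has magnitude at least $2^{-n-1}$. Hence $f(t)>0$.

Apply Theorem 2 to $f$. Let $P_{\rm th}$ be the least power of an $\epsilon$-optimal $x$, which Linear Programming finds in polynomial time. Optimal power is nondecreasing in $\mu$. Thus every $\mu$-optimal $x$ with $\mu<\epsilon$ meets the budget, and every point of $\mathcal L$ that meets the budget is $\mu$-optimal for some $\mu\in(0,\epsilon]$. The answer for $(q^*,s^*)$ is therefore yes exactly when the formula is satisfiable. ∎

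## V. Conclusion

We have shown that the polynomial description of the delay-power curve in [1] depends on every rate being available. At arrival probability $1/2$, isolated gaps allow $2^{\Theta(Q)}$ vertices, and a single gap allows superpolynomially many. Threshold-based policies remain optimal on the part of the curve that we count, but their thresholds move back and forth.

These are worst-case results about the exact curve. The power functions are constructed for the purpose, and the counted vertices correspond to a very small range of multipliers. The results do not obstruct approximation, or solving for one budget by Linear Programming. We have not optimized the small constant $c$, and we do not know whether one missing rate can give $2^{\Omega(Q)}$ vertices.

## Appendix A: Proof of Lemma 2

We complete the circuit, give its blocks strictly increasing levels, and then add the signals as a small perturbation.

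**Part I. Completing the circuit.**

Let $y<y'$ be consecutive in $W\cup\{0,N+1\}$. By (C2), at least $y'-y-1$ unreserved positions lie between $p(y)$ and $p(y')$. Add $y+1,\dots,y'-1$ as copy gates, with ports at such positions in increasing order. Make every position still outside a block a *free block* of size one.

The blocks now partition $\{1,\dots,Q\}$, and the gates $1,\dots,N$ appear in order. Positions $1$ and $Q$ and all original grounded inputs are free blocks.

A block $B$ will own $|B|$ *items*. If it has a gate, one item is an increment of $g$. All other items are increments of $P$, and there are $Q-N=A$ of these in total.

Let $q<Q$ be the last position of a block, and let $k(q)$ count the gates in the blocks up to $q$. Since the first and last blocks are free,

$$q-A<k(q)<q.\tag{8}$$

Extend $o$ to all positions. It is $0$ on free blocks, $(\min\{\xi,c\},\max\{\xi,c\})$ on min and max blocks, and $(\xi,-\xi,\xi)$ on negation blocks. For the added gates, (4) is then a square linear system.

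This system is nonsingular. Otherwise take a nonzero homogeneous solution and the smallest $y$ maximizing $|\xi_y|$. If position $y$ is the port of an added gate, that gate has index less than $y$. So in the homogeneous equation $|o_y|<|\xi_y|$ and $|o_{y+A}|\le|\xi_y|$, a contradiction.

Hence the signals extend to all gates. Fix $C\ge1$ bounding all $|\xi_y(t)|$ and all $|c_y|$.

**Part II. Choosing the levels.**

We claim that the blocks can be given strictly increasing levels from $1$ to $2$ such that, with $\ell(p)$ the level of the block containing $p$,

$$\ell(p(y))=\tfrac12[\ell(y)+\ell(y+A)]\qquad(1\le y\le N).\tag{9}$$

Take $1=w_0\le w_1\le\dots\le w_N\le w_{N+1}=2$. Give level $w_y$ to the block of gate $y$, level $w_0$ to the first block, and level $w_{N+1}$ to the last block. Give levels to the remaining blocks by linear interpolation in the block number.

The map $w_y\mapsto\frac12[\ell(y)+\ell(y+A)]$ is an affine self-map of this compact convex set of vectors. It has a fixed point, which satisfies (9). Call $y\in\{0,\dots,N\}$ a *tie* if $w_y=w_{y+1}$. It remains to show that there is no tie.

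Suppose that $0$ is a tie, and let $y\ge1$ be the largest index with $w_y=1$. Then $\ell(y+A)=1$ by (9). By (8), position $y+A$ lies after the block of gate $y$, where all levels exceed $1$. This is a contradiction.

Suppose that $N$ is a tie, and let $y\le N$ be the smallest index with $w_y=2$. Then $\ell(y)=2$. But position $y$ lies before the block of gate $y$, where all levels are below $2$. This is again a contradiction.

Every tie $y$ thus lies in $\{1,\dots,N-1\}$. By (9), it satisfies

$$\ell(y)=\ell(y+1),\qquad \ell(y+A)=\ell(y+A+1).$$

Moreover, if $q$ and $q+1$ lie in different blocks of equal level, then $k(q)$ is a tie, because of the interpolation.

Let $y_1$ be the smallest tie and $y_2$ the largest. By (8), positions $y_1$ and $y_1+1$ lie in one block, since otherwise there would be a smaller tie. Likewise, $y_2+A$ and $y_2+A+1$ lie in one block. Then $y_1$ and $y_2+A$ both lie in blocks of non-copy gates and differ by at least $A$. This contradicts (C3) and proves the claim.

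**Part III. Defining the system.**

Let $\delta$ be the least gap between levels, and take $\epsilon$ with $2QC\epsilon<\delta$. A block of level $\ell$ owns the following items.

| Block | Increment of $g$ | Increments of $P$ |
|---|---|---|
| free | none | $\ell$ |
| copy gate $y$ | $z_y=\ell+\epsilon\xi_y(t)$ | none |
| min or max gate $y$ | $z_y=\ell+\epsilon\xi_y(t)$ | $\ell+\epsilon c_y$ |
| negation gate $y$ | $z_y=\ell+\epsilon\xi_y(t)$ | $\ell-\epsilon,\ \ell+\epsilon$ |

List the increments of $P$ in block order as $\Delta_1,\dots,\Delta_A$. They are positive, strictly increasing and independent of $t$. Put

$$P_s=\sum_{i\le s}\Delta_i,\qquad g(y)=\sum_{i\le y}z_i.$$

Declare rate $s$ missing when $\Delta_s$ and $\Delta_{s+1}$ belong to the same negation block. This gives $k$ pairwise non-adjacent missing rates.

**Part IV. Solving the relaxation.**

Using rate $s$ in state $q\ge1$ selects the $q$ items $\Delta_1,\dots,\Delta_s,z_1,\dots,z_{q-s}$, whose sum is $P_s+g(q-s)$. Let $B$ be the block containing position $q$. Call the selection *orderly* if it contains all items of the blocks before $B$ and no item of a later block.

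Orderly selections have the least possible sum of levels, and every other selection exceeds that sum by at least $\delta$. Each item is within $C\epsilon$ of its level. So all minimizers in (2) are orderly, provided that a feasible orderly selection exists. The feasible orderly selections are as follows.

1. If $q$ is the last position of $B$, there is one, and it takes all of $B$.
2. If $q$ is the first position of a min or max block, there are two. One takes $z_y$ and the other takes $\ell+\epsilon c_y$.
3. If $q$ is the first position of a negation block, there is one, and it takes $z_y$.
4. If $q$ is the middle position of a negation block, there is one. It takes both increments of $P$, whose sum is $2\ell$.

Together with $v(0)=0$, these cases give $v(p)-v(p-1)=\ell(p)+\epsilon o_p$ at every position $p$. Equations (4) and (9) now give (3) with $\mu=\epsilon t$, so Lemma 1 applies. The minimizing rates listed above are nondecreasing in $q$, which proves statement 1.

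Every optimal $x$ visits $A$. If it visits the port of a copy gate $y$, then by case 1 it leaves $y$ packets there, so it also visits $y$ and $y+A$. By induction, it visits the port of every visible gate. At the port of a min gate, the two selections of case 2 have rates $s(y)$ and $s(y)+1$ respectively. This proves statement 2.

If the missing rates are restored with a surcharge $\eta$, we also require $2QC\epsilon<\eta$. A restored rate is then never a minimizer in (2), and the argument is unchanged.

Finally, the levels are a solution of a rational system of linear equations and inequalities of polynomial size. They and $\delta$ can be computed in polynomial time. A bound on the original signals gives a bound on the added ones by Cramer's rule, with polynomially many more bits. For rational gate constants, $\epsilon$ and $P$ can therefore be computed in polynomial time from the circuit and such a bound. ∎

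## Appendix B: Proof of Lemma 3

**Connections, (C1) and (C3).** Call $[aU,aU+20m)$ *zone $a$*. In the first eleven rows of Table I, the ports lie in the zones

$$13,\ 27,\ 42,\ 58,\ 59,\ 76,\ 78,\ 96,\ 99,\ 118,\ 134.$$

The first inputs lie in the zones $0,13,27,42,58,59,76,78,96,99$. The second inputs lie in the zones $76,89,103,118,134,135,152,154,172,175$.

The port of $G_1$ is $175U+10j^*$, which is the second input of $F^3_{j^*}$. The inputs of $G_k$ are the ports of $G_{k-1}$ and $G_{k+1}$, with two grounded exceptions. The first input of $G_1$ lies in zone $137$, and the second input of $G_T$ is $Q$.

Comparing offsets within each zone gives exactly the stated connections. In each zone, all ports and inputs lie on one arithmetic progression with step at least $10$, which gives (C1). The blocks of non-copy gates lie between $76U-1$ and $118U+20m$, which gives (C3).

**(C2) between rows.** Every shift is within $20m$ of its leading term. The leading terms increase by at least $U$ from row to row, also when the end values $s(0)=0$ and $s(N+1)=76U$ are included. So the shift grows by at least $60m$ between rows.

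The first eleven rows contain at most $11m$ gates, each reserving at most four positions. The only other reserved positions are $1$, $Q$ and the first input of $G_1$. The total is at most $44m+3\le60m$.

**(C2) within a row.** The rows of constant shift consist of copy gates, and no grounded input lies between two of their ports. For the rows $F^2$ and $G$, this uses $j^*=\max J$.

In any other row, suppose that two consecutive ports are $d$ steps apart in their progression. The shift then grows by at least $2d$, where (6) is used for the rows $E^3$ and $D^2$. Between the two ports lie at most $d-1$ grounded inputs and at most two non-port block positions. Since $d+1\le2d$, condition (C2) holds. ∎

## Appendix C: Proof of Lemma 4

We route each edge along the successive windows of a binary string.

**Part I. The strings.**

Give the nodes and edges distinct binary names of a common length $\kappa=O(\log n)$. Encode each name by $0\mapsto01$, $1\mapsto10$. For a node $\nu$ and an edge $e$, define the *syllables*

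$$[\nu]=01\ 01110\ (\text{encoded name})\ 01,\qquad [e]=10\ 01110\ (\text{encoded name})\ (01\text{ or }10).$$

Two edges entering the same node receive different endings. Every syllable has length $\lambda=2\kappa+9$ and contains $\omega=\kappa+5$ ones. Form the following strings:

- $[\nu][\nu][e][\nu'][\nu']$ for each edge $e$ from $\nu$ to $\nu'$;
- the entry string $1^{2\lambda}[\nu][\nu]$, where $\nu$ is the root;
- the exit string $[\nu][\nu]\,1\,0^{2\lambda}$, where $\nu$ is the output node.

A *window* consists of $2\lambda$ consecutive letters of a string. The pattern $01110$ occurs only at its displayed place in a syllable. The complete syllables inside a window, and their locations, can therefore be read from the window itself.

A *node window* $[\nu][\nu]$ occurs only at the beginning or end of a string. Every other window falls under at least one of the following cases.

1. It contains an edge syllable. This determines its string and its offset.
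2. It contains $[\nu]$ followed by $0$. It then lies in a string ending in $[\nu][\nu]$, and it includes the letter before this syllable. That letter determines the string, and the syllable determines the offset.
3. It begins with $1^\lambda$ or ends with $0^\lambda$. It then lies in the entry or exit string, and the length of that run determines the offset.
4. It contains $[\nu]$ followed by $1$. This is then the second syllable of a string beginning with $[\nu][\nu]$. The offset is determined, and all strings containing the window agree up to its end.

Hence a window other than a node window has at most one predecessor. A node window has one predecessor for each string ending in it. When there are two, their first letters differ.

**Part II. The circuit.**

Put $m=3^{2\lambda}$, and let $J$ be the set of windows read as numbers in base $3$. If window $j$ is followed by the letter $0$ in some string, put $\phi_D(j)=3j$. If it is followed by $1$, put $\phi_E(j)=3j+1$. Reduction modulo $m$ drops the first letter, so (6) holds.

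The all-zero window is cell $0$ and has no successor. The all-one window is $j^*=\max J$ and has no predecessor. We may therefore apply Lemma 3 with an amplifier of length $T$. This gives $Q\le214TU\le Tn^{O(1)}$.

Represent node $\nu$ by the gate $V_j$ with $j=[\nu][\nu]$, and make all other gates copy gates. By Part I, every gate outside the amplifier has exactly one grounded input, except for the nodes with two incoming edges. Each of those receives one path through each input. The connections outside the amplifier are acyclic, so signals exist.

**Part III. The signals.**

A step of the window that drops the letter $a$ and appends the letter $b$ passes through $4+b+3a$ gates, counting the next $V$ gate. An edge string makes $3\lambda$ steps, drops $3\omega$ ones and appends $3\omega$ ones. Every edge therefore passes through the same number $12(\lambda+\omega)$ of gates. Put $\gamma=2^{-12(\lambda+\omega)}$.

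At a node with one incoming edge, repeated use of (5) gives the second line of (7). At a node with two, (4) and (5) give

$$\xi=3t+\gamma(o-2t)+\gamma(o'-2t),$$

which is the third line.

The output $Tt$ of $G_1$ reaches the root along the entry string, through some number $L\le2+16\lambda$ of gates. This gives the first line with $\gamma_0=2^{-L}$. Both $1/\gamma$ and $1/\gamma_0$ are polynomial in $n$.

Finally, the exit string joins the output node to $V_0$ through copy gates, so the output node is visible. ∎
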